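\documentclass[a4paper,envcountsame]{llncs}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows,shapes}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\Prob}{\mathit{Prob}}
\newcommand{\val}{\mathrm{Val}}
\newcommand{\lval}{\underline{\mathrm{Val}}}
\newcommand{\uval}{\overline{\mathrm{Val}}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\HR}{\mathrm{HR}}
\newcommand{\ent}{\mathit{in}}
\newcommand{\win}{\mathit{win}}
\newcommand{\lose}{\mathit{lose}}
\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}
\newenvironment{reflemma}[1]
  {\par\medskip\noindent{\bfseries Lemma~\ref{#1}.}\itshape}{\par\medskip}

\title{Randomization in Turn-Based Stochastic Games with Memoryless Strategies}
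\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  We ask what randomization is worth to a player without memory in countable
  turn-based stochastic games with reachability or non-negative total reward
  objectives. To the minimizer it is worth nothing. For the maximizer we find
  a strict hierarchy. For every $k$ there is a reachability game of positive
  value where it is optimal to choose uniformly among $k+1$ successors, while
  every strategy that uses at most $k$ transitions per vertex guarantees
  nothing, however much memory it has. In particular, a vertex can have a value
  for memoryless randomized strategies and none for memoryless deterministic
  ones. In a related game, tossing a fair coin wins almost surely, and
  deterministic strategies with finite memory and a step counter guarantee
  nothing. The hierarchy collapses to its second level if no run visits
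  infinitely many distinct infinitely-branching vertices of the minimizer. In
  such games, a memoryless strategy with finite guarantees can be matched in all
  vertices, up to any $\eps>0$, by one that mixes at most two transitions per
  vertex.
\end{abstract}

\section{Introduction}
\label{sec-intro}

A turn-based stochastic game is played on a countable directed graph. In each
vertex, the next move is made by Player~$\Box$, by Player~$\Diamond$, or by
chance. The vertices carry non-negative rewards. Player~$\Box$ wants the
expected total reward to be large, and Player~$\Diamond$ wants it to be small.
The probability of reaching a target is a special case. Strategies are
history-dependent~(H) or memoryless~(M), and randomized~(R) or
deterministic~(D). Confining both players to one of the types HR, HD, MR, and MD
gives four notions of value.

These four values were studied by Br\'azdil, Ku\v{c}era, and
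Novotn\'y~\cite{BKN}. They proved that the HR and HD values always exist and
agree, and that all four exist and agree if every vertex of Player~$\Diamond$
has finitely many successors. They also gave one game in which both the MR value
and the MD value fail to exist. Thus, randomization does not affect the value
when the players have memory, and nothing in~\cite{BKN} distinguishes the two
memoryless values. This suggests the question studied here.
\emph{Can randomization help a memoryless player, and if so, over how many
transitions must the player be able to randomize?}

A negative answer would be natural, because the opponent sees each move before
replying to it. The known results on reachability point the same way. In Markov
decision processes, Player~$\Box$ has MD strategies that are $\eps$-optimal in
all vertices at once~\cite{Ornstein}. Nowak and Raghavan~\cite{NR} showed that in
concurrent games even MR strategies cannot achieve this. The strongest results
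for turn-based games that we know of are due to Kiefer, Mayr, Shirmohammadi, and
Totzke~\cite{KMST}. They proved that in finitely-branching games, one bit of
memory is necessary and sufficient for $\eps$-optimality in all vertices, and
that in general games, finite memory together with a step counter is not enough.
Their lower bounds hold for randomized strategies, and their upper bounds for
finitely-branching turn-based games are met by deterministic ones. So these
bounds do not separate the two kinds. Randomness is known to replace memory for
some more complicated objectives, such as certain Muller conditions~\cite{CAH}.
It can also be needed to attain an infinite value exactly~\cite{BKN}. Recent work
on unbounded payoffs~\cite{AFPSS} concerns unrestricted strategies.

\textbf{Our contribution:} Define the \emph{width} of a strategy to be the
supremum, over all vertices, of the number of outgoing transitions that the
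strategy ever uses there. An MR strategy of width $k$ rolls a (loaded) die with
at most $k$ faces. A deterministic strategy with $k$ memory states also has
width at most~$k$. For \emph{general} games we prove the following.
\begin{itemize}
\item A memoryless Player~$\Diamond$ gains nothing by randomizing. Hence, every
  MD value is also an MR value.
\item For every $k$ there is a reachability game with an initial vertex where
  rolling a fair die with $k+1$ faces is optimal and guarantees $1/(k+1)$, while
  every HR strategy of width at most $k$ guarantees~$0$. This vertex has an MR
  value and no MD value. For $k=1$, the game has just one infinitely-branching
  vertex.
\item There is a reachability game with an initial vertex where Player~$\Box$
  wins almost surely by tossing a fair coin, while every deterministic strategy
  with finite memory and a step counter guarantees~$0$.
\item For reachability, the guarantees of an MR strategy can always be matched,
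  up to any $\eps>0$, by an MR strategy with finite supports.
\end{itemize}
Then we consider games where \emph{no run visits infinitely many distinct
infinitely-branching vertices of Player~$\Diamond$}, with the total reward
objective.
\begin{itemize}
\item If an MR strategy of Player~$\Box$ has finite guarantees, then an MR
  strategy of width at most two matches them in all vertices, up to any
  $\eps>0$.
\item If Player~$\Diamond$ has no infinitely-branching vertex, this holds with
  $\eps=0$.
\end{itemize}
The number two cannot be lowered, and neither the assumption on runs nor the
finiteness of the guarantees can be omitted.

Several ingredients come from earlier work. Our lower bound distinguishes a
convergent from a divergent series, as in the analysis in~\cite{NR} of a variant
of the Big Match~\cite{BF}. Nesting games to defeat finite memory, and delaying
moves to defeat a step counter, are ideas used in~\cite{KMST}. What is new is a
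guessing game in which a single move of Player~$\Box$ serves all levels of the
nesting, so that blind guessing succeeds and yet no guess can be spared. The
upper bound uses Ornstein's method of fixing a strategy piece by
piece~\cite{Ornstein}, and extends a result of~\cite{KMSW} from reachability to
unbounded rewards.

\section{Preliminaries}
\label{sec-prelim}

We write $\Nset$ for the set of positive integers. Functions into $[0,\infty]$
are compared pointwise. The model is that of~\cite{BKN}.

\begin{definition}
  A \emph{game} $G$ consists of a countable set $V$ of vertices, partitioned
  into $V_\Box$, $V_\Diamond$, and $V_\bigcirc$, a relation ${\to}\subseteq
  V\times V$ under which each vertex has a successor, a positive probability
  distribution $\Prob(v)$ on the successors of each $v\in V_\bigcirc$, and a
  reward function $r\colon V\to[0,\infty)$.

  Let $U$ be the set of vertices in $V_\Diamond$ with infinitely many
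  successors. The game is \emph{$\Diamond$-finitely-branching} if $U=\emptyset$,
  and \emph{almost $\Diamond$-finitely-branching} if every run (infinite path)
  contains only finitely many distinct vertices of~$U$.
\end{definition}

The latter class contains all games with finite $U$, and all games where every
run visits $U$ only finitely often.

The payoff $\Acc$ of a run is the sum of the rewards along it. In a
\emph{reachability game}, the payoff $\Reach$ is $1$ if the run visits a target
vertex and $0$ otherwise. It is expressed by $\Acc$ if targets get reward $1$ and
lead to a sink, and all other rewards are~$0$.

\paragraph{\bfseries Strategies.}
An HR strategy of a player maps every finite path that ends in a vertex $v$ of
that player to a distribution on the successors of~$v$. It is \emph{memoryless}
if the distribution depends only on $v$, and \emph{deterministic} if the
distribution is always concentrated on one successor. The sets of strategies of
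type $T$ are $T_\Box$ and $T_\Diamond$, and $\Exp_v^{\sigma,\pi}$ is the
expectation for the play from $v$ under $\sigma\in\HR_\Box$ and
$\pi\in\HR_\Diamond$.

A deterministic strategy has \emph{finite memory and a step counter} if it can be
implemented with finitely many memory states as follows. The move is a function
of the current vertex, the memory state, and the number of steps made so far. The
next memory state is a function of these data and the next vertex.

\begin{definition}
  A strategy $\sigma\in\HR_\Box$ \emph{uses} a transition $v\to u$ if it gives
  $u$ positive probability after some path ending in~$v$. It has \emph{width at
  most $k$} if it uses at most $k$ outgoing transitions of each $v\in V_\Box$.
  The \emph{guarantee} of $\sigma$ in $v$ is
  $g^\sigma(v)=\inf_{\pi\in\HR_\Diamond}\Exp_v^{\sigma,\pi}[\Acc]$.
\end{definition}

\paragraph{\bfseries Values, the Bellman operator.}
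For a strategy type $T$, put
\[
  \lval_T(v)=\sup_{\sigma\in T_\Box}\,\inf_{\pi\in T_\Diamond}
     \Exp_v^{\sigma,\pi}[\Acc],\qquad
  \uval_T(v)=\inf_{\pi\in T_\Diamond}\,\sup_{\sigma\in T_\Box}
     \Exp_v^{\sigma,\pi}[\Acc].
\]
If the two agree, their common value $\val_T(v)$ is the \emph{$T$-value} of~$v$.
By \emph{value} alone we mean the HR-value. If the value of $v$ is finite, then
$\sigma$ is \emph{$\eps$-optimal} in $v$ if $g^\sigma(v)\geq\val_\HR(v)-\eps$,
and \emph{optimal} if this holds with $\eps=0$.

The \emph{Bellman operator} $L$ of $G$ acts on functions
$f\colon V\to[0,\infty]$ by
\[
  L(f)(v)=r(v)+\begin{cases}
     \sup_{v\to u}f(u) & \text{if } v\in V_\Box,\\
     \inf_{v\to u}f(u) & \text{if } v\in V_\Diamond,\\
     \sum_{v\to u}\Prob(v)(u)\,f(u) & \text{if } v\in V_\bigcirc.
  \end{cases}
\]
We call $f$ a \emph{prefixed point} of $G$ if $L(f)\leq f$. We use the following
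two results.

\begin{fact}[\cite{BKN}]\label{fact-lfp}
  Every vertex has a value, and $\val_\HR$ is the least fixed point of~$L$.
  Hence, by the Knaster--Tarski theorem, $\val_\HR\leq f$ for every prefixed
  point~$f$.
\end{fact}

\begin{fact}[\cite{BKN}]\label{fact-md}
  If $G$ is $\Diamond$-finitely-branching, then
  $\val_\HR(v)=\sup_{\sigma\in\MD_\Box}g^\sigma(v)$ for every~$v$.
\end{fact}

For a memoryless strategy $\tau$ of either player, let $G^\tau$ be the game where
the vertices of that player are stochastic and move according to~$\tau$.
Transitions of probability zero are always omitted. For $\sigma\in\MR_\Box$, the
value function of $G^\sigma$ is $g^\sigma$.

\section{Results}
\label{sec-results}

We begin with Player~$\Diamond$, for whom the answer is simple.

\begin{proposition}\label{prop-min}
  In every game, for each $\pi\in\MR_\Diamond$ there is $\pi'\in\MD_\Diamond$
  such that the values of $G^{\pi'}$ are at most those of $G^\pi$. Every vertex
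  $v$ satisfies
  \[
    \lval_\MD(v)\ \leq\ \lval_\MR(v)\ \leq\ \uval_\MR(v)\ =\ \uval_\MD(v).
  \]
  In particular, if $v$ has an MD-value, then it has the same MR-value.
\end{proposition}

Our first main theorem shows that the converse fails, and that each additional
face of the die makes Player~$\Box$ stronger.

\begin{theorem}\label{thm-hierarchy}
  For every $k\in\Nset$ there is a reachability game $G_k$, where each vertex of
  Player~$\Box$ has $k+1$ successors, and a vertex $v_k$ such that:
  \begin{itemize}
  \item[a)] $\val_\HR(v_k)=\val_\MR(v_k)=1/(k+1)$, and the strategy that always
    chooses uniformly is optimal in $v_k$.
  \item[b)] $\inf_{\pi\in\MD_\Diamond}\Exp_{v_k}^{\sigma,\pi}[\Reach]=0$ for
    every $\sigma\in\HR_\Box$ of width at most~$k$. Hence $v_k$ has no MD-value.
  \end{itemize}
  The only infinitely-branching vertex of $G_1$ is $v_1$, and it has no incoming
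  transitions.
\end{theorem}

So, deleting one outgoing transition at each vertex of Player~$\Box$, in any way
whatsoever, reduces the value of $v_k$ to zero. By combining the games $G_k$, we
obtain a game where a fair coin does what no deterministic finite memory can do.

\begin{theorem}\label{thm-coin}
  There is a reachability game, where each vertex of Player~$\Box$ has two
  successors, and a vertex $v$ such that:
  \begin{itemize}
  \item[a)] The strategy that always tosses a fair coin has guarantee $1$
    in~$v$.
  \item[b)] Every deterministic strategy of Player~$\Box$ with finite memory and
    a step counter has guarantee $0$ in~$v$.
  \end{itemize}
  Moreover, $\val_\MR(v)=1$ and $\lval_\MD(v)=0$.
\end{theorem}

Our last main theorem gives upper bounds. Since $\eps$-optimal MR strategies need
not exist~\cite{KMST}, we compare with what a given MR strategy achieves.

\begin{theorem}\label{thm-upper}
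  Let $G$ be a game, and let $\sigma\in\MR_\Box$ be such that
  $g^\sigma(v)<\infty$ for all~$v$.
  \begin{itemize}
  \item[a)] If $G$ is $\Diamond$-finitely-branching, there is
    $\sigma'\in\MR_\Box$ of width at most two with $g^{\sigma'}\geq g^\sigma$.
  \item[b)] If $G$ is almost $\Diamond$-finitely-branching, then for every
    $\eps>0$ there is $\sigma'\in\MR_\Box$ of width at most two with
    $g^{\sigma'}\geq g^\sigma-\eps$.
  \item[c)] If $G$ is an arbitrary reachability game, then for every $\eps>0$
    there is $\sigma'\in\MR_\Box$ with $g^{\sigma'}\geq g^\sigma-\eps$ such that
    each $\sigma'(v)$ has finite support.
  \end{itemize}
\end{theorem}

Width one is not enough in~(b), by the game $G_1$, or in~(a), by
Corollary~\ref{cor-uniform} below. The games $G_k$ show that the branching
assumption in~(b) is needed, and that no constant bounds the supports in~(c). To
see that $g^\sigma$ must be finite, we extend an example of~\cite{BKN}. Let
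$v\in V_\Box$ have successors $q_1,q_2,\ldots$, where $q_n$ has reward $2^n$ and
leads to a sink. Add a vertex $u$ where Player~$\Diamond$ picks $i\geq2$, after
which chance moves to $v$ with probability $1/i$ and to the sink otherwise. All
other rewards are zero. Choosing $q_n$ with probability $2^{-n}$ guarantees
$\infty$ in~$u$, while every strategy of finite width guarantees~$0$ there.

The rest of this section contains the proofs, except for two technical lemmas
that are proved in the appendix. Proposition~\ref{prop-min} follows by the usual
argument of negative dynamic programming~\cite{Strauch}.

\begin{proof}[of Proposition~\ref{prop-min}]
  Let $K$ be the value function of $G^\pi$. In each $v\in V_\Diamond$, let
  $\pi'$ select a successor $u$ with $K(u)\leq\sum_w\pi(v)(w)K(w)$. Then $K$ is a
  prefixed point of $G^{\pi'}$, which proves the first claim. By
  Fact~\ref{fact-md}, against a memoryless strategy of Player~$\Diamond$ the
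  suprema over $\MD_\Box$, $\MR_\Box$, and $\HR_\Box$ agree. Hence
  $\uval_\MR=\uval_\MD$. Applying the first claim to $G^\sigma$ shows that
  against $\sigma\in\MD_\Box$ the infima over $\MD_\Diamond$ and $\MR_\Diamond$
  agree. Hence $\lval_\MD\leq\lval_\MR$. The middle inequality is trivial. \qed
\end{proof}

\paragraph{\bfseries The games $G_k$.}
Fix $k\in\Nset$ and put $p=1/(k+1)$. A \emph{round} is a sequence
$s=t_1\ldots t_j$ of positive integers, whose \emph{depth} $|s|=j$ satisfies
$0\leq j\leq k$. The empty round is $\emptyset$, and $s_{\leq i}$ is the prefix
of $s$ of length~$i$. Let $X_s$ be the finite set of distributions
$x=(x_0,\ldots,x_j)$ whose entries are integer multiples of
$2^{-(t_1+\cdots+t_j)}$.

Informally, Player~$\Box$ moves when $k+1$ nested rounds are in progress.
Player~$\Diamond$ announces a distribution on their depths, Player~$\Box$ guesses
a depth, and chance draws one. The round of the drawn depth is won if the guess
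was right, and lost otherwise. Winning a round lowers a counter in the enclosing
round, and losing raises it. The aim is to win the outermost round.

Formally, $G_k$ has stochastic vertices $\top$ and $\bot$ with self-loops, of
which $\top$ is the target, and the following other vertices.
\begin{itemize}
\item For $|s|<k$: vertices $\langle s,n\rangle\in V_\Diamond$, where $n=\infty$
  or $n$ is an integer with $n\geq1-k$, and a vertex $q_s\in V_\bigcirc$.
\item For $|s|=k$: vertices $[s]\in V_\Diamond$, $[s,x]\in V_\Box$, and
  $[s,x,a]\in V_\bigcirc$, where $x\in X_s$ and $a\in\{0,\ldots,k\}$.
\end{itemize}
Let $\ent(s)=\langle s,\infty\rangle$ if $|s|<k$, and $\ent(s)=[s]$ if $|s|=k$.
Further, let
\[
  \win(\emptyset)=\top,\quad \lose(\emptyset)=\bot,\quad
  \win(st)=\langle s,t-k\rangle,\quad \lose(st)=\langle s,t+1\rangle .
\]
The transitions are as follows (see Fig.~\ref{fig-game}).
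\begin{itemize}
\item $\langle s,n\rangle\to\ent(st)$ for every $t\in\Nset$ with $t\leq n$, and
  $\langle s,n\rangle\to q_s$.
\item $q_s$ moves to $\win(s)$ with probability $p$, and to $\lose(s)$ otherwise.
\item $[s]\to[s,x]\to[s,x,a]$ for all $x$ and~$a$. We call $a$ the \emph{guess}.
\item For each $i\in\{0,\ldots,k\}$, with probability $x_i$ the vertex $[s,x,a]$
  moves to $\win(s_{\leq i})$ if $i=a$, and to $\lose(s_{\leq i})$ if $i\neq a$.
\end{itemize}
We put $v_k=\ent(\emptyset)$. Only the vertices $\langle s,\infty\rangle$ are
infinitely-branching, which gives the last sentence of
Theorem~\ref{thm-hierarchy}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[font=\scriptsize,>=stealth,thick,
   mx/.style={rectangle,draw,minimum size=7mm},
   mn/.style={diamond,draw,aspect=2,inner sep=1pt,minimum size=7mm},
   rn/.style={ellipse,draw,inner sep=2pt,minimum size=7mm}]
  \node[mn] (l) at (-3,0) {$\langle\emptyset,t-1\rangle$};
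  \node[mn] (c) at (0,0) {$\langle\emptyset,t\rangle$};
  \node[mn] (r) at (3,0) {$\langle\emptyset,t+1\rangle$};
  \node[mn] (e) at (0,-1.2) {$[t]$};
  \node[mx] (m) at (0,-2.4) {$[t,x]$};
  \node[rn] (a1) at (-3,-2.4) {$[t,x,1]$};
  \node[rn] (a0) at (3,-2.4) {$[t,x,0]$};
  \node[rn] (b) at (-5,-2.4) {$\bot$};
  \node[rn,double] (w) at (5,-2.4) {$\top$};
  \draw[->] (c) -- (e);
  \draw[->] (e) -- (m);
  \draw[->] (m) -- (a0);
  \draw[->] (m) -- (a1);
  \draw[->] (a1) -- node[left] {$x_1$} (l);
  \draw[->] (a0) -- node[right] {$x_1$} (r);
  \draw[->] (a1) -- node[above] {$x_0$} (b);
  \draw[->] (a0) -- node[above] {$x_0$} (w);
\end{tikzpicture}
\caption{A part of $G_1$. In $\langle\emptyset,t\rangle$, Player~$\Diamond$ can
  also move to $[t']$ for $1\leq t'<t$, or to $q_\emptyset$.}
\label{fig-game}
\end{figure}

A vertex \emph{belongs to} a round $s$ if the round in its name has prefix~$s$.
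The vertices of $s$ can be entered only through $\ent(s)$. They can be left only
by a move to $\win(s_{\leq i})$ or $\lose(s_{\leq i})$ with $i\leq|s|$. We then
say that $s$ \emph{ends at depth $i$}, with a win or a loss, and that the move
\emph{decides} the round $s_{\leq i}$.

\begin{lemma}\label{lem-uniform}
  If Player~$\Box$ guesses uniformly, then against every $\pi\in\HR_\Diamond$
  the play from $v_k$ reaches $\top$ with probability $p$ and $\bot$ with
  probability $1-p$.
\end{lemma}
\begin{proof}
  Regard a guess and the following draw as one step. Given the past, the guess is
  uniform and independent of the drawn depth. So, given the past and given that
  the next step decides a particular round, that round is won with
  probability~$p$. This also holds for the steps from the vertices~$q_s$. It
  therefore suffices to show that every round $s$, once entered, ends almost
  surely.

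  We use downward induction on $|s|$. The case $|s|=k$ is clear. Let $|s|<k$, and
  condition on the first move from $\ent(s)$. We may assume that it does not lead
  to $q_s$. Let $Z$ equal $t$ while the play is in the round $st$, and $n$ when
  it is in $\langle s,n\rangle$. Once the play moves to $q_s$ or leaves $s$, let
  $Z$ keep its last value. The moves of Player~$\Diamond$ do not increase~$Z$. A
  step that decides a round $st$ changes $Z$ by $-k$ with probability $p$ and by
  $+1$ with probability $1-p$, so by zero on average. No other step changes~$Z$.
  Thus $Z$ is an integer-valued supermartingale bounded below by $1-k$, and it is
  almost surely eventually constant.

  By the induction hypothesis, on almost every run where $s$ does not end, rounds
  of the form $st$ are decided infinitely often. Each such decision changes $Z$,
  so these runs have probability zero. \qed
\end{proof}

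By moving from $v_k$ to $q_\emptyset$, Player~$\Diamond$ holds the payoff to~$p$.
Together with Lemma~\ref{lem-uniform}, this proves
Theorem~\ref{thm-hierarchy}~(a). A strategy of width at most $k$ omits some guess
in every vertex, so the first claim of~(b) follows from the next lemma. The
second one follows because $\uval_\MD(v_k)=p$ by Proposition~\ref{prop-min}.

\begin{lemma}\label{lem-block}
  Fix a guess $c(s,x)$ for each vertex $[s,x]$ of $G_k$. Call
  $\sigma\in\HR_\Box$ \emph{admissible} if it never makes the guess $c(s,x)$ in
  $[s,x]$. For every $\delta>0$ there is $\pi\in\MD_\Diamond$ such that
  $\Exp_{v_k}^{\sigma,\pi}[\Reach]\leq\delta$ for all admissible~$\sigma$.
\end{lemma}
\begin{proof}
  Say that a round $s$ can be \emph{stalled} if for every $\delta>0$ there is
  $\pi\in\MD_\Diamond$ such that, from $\ent(s)$ and against every admissible
  strategy, $s$ ends with probability at most~$\delta$. Player~$\Diamond$ can
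  move from $v_k$ straight to $\ent(s)$ through the vertices $\ent(s_{\leq i})$
  with $i<|s|$, which do not belong to~$s$. So the lemma holds if some round can
  be stalled, and we assume that none can.

  Let $x\in X_s$ and $b\in\{0,\ldots,|s|\}$. Say that $(x,b)$ is
  \emph{enforceable} in $s$ if for every \emph{error} $\delta\in(0,1)$ there is
  $\pi\in\MD_\Diamond$ with the following property. From $\ent(s)$, against every
  admissible strategy, and for every $i\leq|s|$, the event
  \begin{equation}\label{eq-event}
     \text{$s$ ends at depth $i$, and if $i=b$ then it ends with a loss}
  \end{equation}
  has probability at least $(1-\delta)x_i$. Only the choices of $\pi$ in the
  vertices of $s$ matter here, so strategies for different rounds of equal depth
  can be combined. Also, the continuation of an admissible strategy after any
  history is admissible. Hence the bounds hold conditionally on any history that
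  leads to $\ent(s)$.

  We claim that \emph{for every round $s$ and every $x\in X_s$, there is $b$ such
  that $(x,b)$ is enforceable in~$s$.} For $s=\emptyset$ we must have $x=(1)$ and
  $b=0$, so that $\bot$ is reached with probability at least $1-\delta$. Thus the
  claim implies the lemma.

  We prove the claim by downward induction on $j=|s|$. If $j=k$, then
  Player~$\Diamond$ moves to $[s,x]$, and we take $b=c(s,x)$.

  Let $j<k$ and $x\in X_s$. For $t\in\Nset$, let $D_t$ be the set of integer
  multiples of $2^{-t}$ in $[0,1]$. For $\rho\in D_t$, put
  \[
     x^\rho=(\rho x_0,\ldots,\rho x_j,\,1-\rho)\ \in\ X_{st}.
  \]
  By induction, we can fix $b(t,\rho)\in\{0,\ldots,j+1\}$ such that
  $(x^\rho,b(t,\rho))$ is enforceable in~$st$. Let
  \[
     \rho_t=\max\bigl(\{0\}\cup\{\rho\in D_t\mid b(t,\rho)\leq j\}\bigr).
  \]

  Suppose first that $\sum_t\rho_t<\infty$. For all large $t$, the number
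  $\rho'_t=\rho_t+2^{-t}$ is in $D_t$, and $b(t,\rho'_t)=j+1$. Take a large $N$.
  Let Player~$\Diamond$ move from $\ent(s)$ to $\ent(sN)$, and from
  $\langle s,t\rangle$ to $\ent(st)$ for all $t>N$. In each round $st$ with
  $t\geq N$, she enforces $(x^{\rho'_t},j+1)$ with error $2^{-t}$. With
  probability at least
  \[
     \prod_{t\geq N}(1-2^{-t})(1-\rho'_t),
  \]
  the rounds $sN,s(N{+}1),\ldots$ are played in turn and all end at depth $j+1$
  with a loss. In that case $s$ never ends. The product tends to $1$ as
  $N\to\infty$, so $s$ can be stalled, contrary to our assumption.

  Hence $\sum_t\rho_t=\infty$. Split the indices $t$ with $\rho_t>0$ into
  finitely many classes, according to $b(t,\rho_t)$ and to the residue of $t$
  modulo $k+2$. The series diverges on one of these classes. Let $b\leq j$ be the
  value of $b(t,\rho_t)$ on that class. We show that $(x,b)$ is enforceable
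  in~$s$.

  Given $\delta$, choose $n_1>\cdots>n_m$ in the class with
  $\prod_{l=1}^m(1-\rho_{n_l})\leq\delta/2$. Player~$\Diamond$ moves from
  $\ent(s)$ to $\ent(sn_1)$. For $l<m$, she moves from both
  $\langle s,n_l-k\rangle$ and $\langle s,n_l+1\rangle$ to $\ent(sn_{l+1})$.
  Since $n_{l+1}\leq n_l-k-2$, these moves exist and are made in pairwise
  distinct vertices. In the round $sn_l$, she enforces $(x^{\rho_{n_l}},b)$ with
  error $\delta'=\delta/(2m)$. With arbitrary choices elsewhere, this is an MD
  strategy.

  Once entered, the round $sn_l$ ends at depth $j+1$ with probability at least
  $(1-\delta')(1-\rho_{n_l})$, and then $sn_{l+1}$ is entered if $l<m$. For
  $i\leq j$, it ends in a way that gives~\eqref{eq-event} with probability at
  least $(1-\delta')\rho_{n_l}x_i$. So the probability of~\eqref{eq-event} is at
  least
  \begin{align*}
    \sum_{l=1}^m(1-\delta')^l\,\rho_{n_l}x_i\prod_{l'<l}(1-\rho_{n_{l'}})
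    &\ \geq\ (1-\delta')^m\Bigl(1-\prod_{l=1}^m(1-\rho_{n_l})\Bigr)x_i\\
    &\ \geq\ (1-\delta/2)^2x_i\ \geq\ (1-\delta)x_i .
  \end{align*}
  This proves the claim. \qed
\end{proof}

Infinite branching is not needed for the separation of MR from MD if one strategy
has to serve all initial vertices.

\begin{corollary}\label{cor-uniform}
  There is a finitely-branching reachability game where, for every $\eps>0$,
  Player~$\Box$ has an MR strategy that is $\eps$-optimal in all vertices, but
  for $\eps<1/2$ he has no such MD strategy.
\end{corollary}
\begin{proof}
  Delete $v_1$ from $G_1$. Let $f$ be $1$ in $\top$, $0$ in $\bot$, $(1+x_0)/2$
  in $[t,x]$ and $[t,x,0]$, $(1-x_0)/2$ in $[t,x,1]$, and $1/2$ elsewhere. The
  values are at most $f$, because Player~$\Diamond$ can choose $x_0=0$ in $[t]$
  and $q_\emptyset$ in $\langle\emptyset,n\rangle$.

  Let $\sigma$ guess $0$ in $[t,x]$ if $x_0>\eps$, and guess uniformly otherwise.
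  Let $f'$ agree with $f$, except that $f'([t,x])=1/2$ if $x_0\leq\eps$. Under
  $\sigma$ and any $\pi$, the function $f'$ is a bounded submartingale along the
  play. Further, $\{\top,\bot\}$ is reached almost surely. Indeed, the runs that
  avoid this set and have $x_0>\eps$ infinitely often form a null set. So do
  those that avoid it and have $x_0\leq\eps$ from a given time on, by the
  supermartingale argument in Lemma~\ref{lem-uniform}. Hence
  $g^\sigma\geq f'\geq f-\eps$. As $\eps$ was arbitrary, $f$ is the value
  function.

  An MD strategy that is $\eps$-optimal in all vertices would guarantee
  $1/2-\eps$ in the vertex $v_1$ of~$G_1$. For $\eps<1/2$, this contradicts
  Theorem~\ref{thm-hierarchy}~(b). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-coin}]
  For $n\in\Nset$, let $k_n+1$ be the power of two with $n<k_n+1\leq 2n$. Let
  $G'_n$ be a copy of $G_{k_n}$ with two changes. First, each $[s,x]$ becomes the
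  root of a complete binary tree whose inner vertices belong to Player~$\Box$ and
  whose leaves are the vertices $[s,x,a]$. Second, each transition $[s]\to[s,x]$
  is replaced by internally disjoint paths of all positive lengths, with
  stochastic inner vertices. Now identify all copies of $\top$, and redirect the
  transition from $\bot$ in $G'_n$ to the initial vertex of $G'_{n+1}$. Add a
  vertex $v\in V_\Diamond$ with transitions to the initial vertices of
  all~$G'_n$.

  Fair coin tosses produce uniform guesses, and the added paths do not affect the
  proof of Lemma~\ref{lem-uniform}. So from the initial vertex of $G'_n$, the play
  reaches $\top$ within $G'_n$ with probability $1/(k_n+1)\geq1/(2n)$, and it
  enters $G'_{n+1}$ with the remaining probability. Since $\sum_n1/(2n)$
  diverges, we get~(a), and $\val_\MR(v)=1$.

  Let $\sigma$ be deterministic with $m$ memory states and a step counter, and
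  let $n\geq m$. If a vertex $[s,x]$ of $G'_n$ is entered at time $i$, then the
  memory state determines the leaf that is reached. Since $m\leq k_n$, some guess
  is impossible at time~$i$. Fix a guess $c(s,x)$ that is impossible at
  infinitely many times. Given $\delta>0$, Player~$\Diamond$ moves from $v$ to
  $G'_m$. In $G'_n$, she follows the strategy of Lemma~\ref{lem-block} for $c$
  and $\delta2^{-n}$. Whenever it prescribes $[s]\to[s,x]$, she takes the
  shortest path that arrives at a time when $c(s,x)$ is impossible. After any
  history leading to $G'_n$, the guesses of $\sigma$ then form an admissible
  strategy in $G_{k_n}$. So $\top$ is reached with probability at most
  $\sum_n\delta2^{-n}\leq\delta$, which proves~(b).

  If $\sigma$ is MD, then $c(s,x)$ is impossible at all times, and the strategy
  just described is MD as well. Hence $\lval_\MD(v)=0$. \qed
\end{proof}

\paragraph{\bfseries Upper bounds.}
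We turn to Theorem~\ref{thm-upper}. Let $S\subseteq V$, and let $y$ be a function
that is finite and non-negative on~$S$. To \emph{freeze $S$ at $y$} means to make
each $u\in S$ stochastic, with reward $y(u)$ and a single transition to a new
sink of reward zero. We omit the sink, whose value is zero, from value functions.

\begin{lemma}\label{lem-freeze}
  Let $K$ be the value function of a game, and $K'$ the value function after
  freezing $S$ at~$y$.
  \begin{itemize}
  \item[(i)] If $d\geq0$ and $y\leq K+d$ on $S$, then $K'\leq K+d$.
  \item[(ii)] If $y=K$ on $S$, then $K'=K$.
  \end{itemize}
\end{lemma}
\begin{proof}
  In~(i), $K+d$ is a prefixed point of the frozen game. In~(ii), we have
  $K'\leq K$ by~(i). The operator $L$ of the original game thus satisfies
  $L(K')\leq L(K)=K=K'$ on $S$, and $L(K')=K'$ elsewhere. Hence $K\leq K'$. \qed
\end{proof}

Call a game \emph{conserving} if all values are finite and
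$\val_\HR(v)=r(v)+\val_\HR(u)$ for every transition $v\to u$ with $v\in V_\Box$.
The next lemma is proved in Appendix~\ref{app-conserving}. For finitely-branching
reachability games, the existence of optimal MD strategies under this condition
was shown in~\cite[Theorem~5]{KMSW}.

\begin{lemma}\label{lem-conserving}
  In a conserving $\Diamond$-finitely-branching game, Player~$\Box$ has an MD
  strategy that is optimal in all vertices.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm-upper}~(a)]
  Let $g=g^\sigma$. For a distribution $\mu$ on $V$, write
  $\mu(g)=\sum_u\mu(u)g(u)$. Fix $v\in V_\Box$, and put $\nu=\sigma(v)$ and
  $m=\nu(g)=g(v)-r(v)$. We express $\nu$ as a countable mixture of distributions
  $\mu$ that have at most two points in their support and satisfy $\mu(g)=m$.
  This is the decomposition familiar from the Skorokhod embedding. Let
  \[
    D=\sum_{g(u)<m}\nu(u)(m-g(u))=\sum_{g(w)>m}\nu(w)(g(w)-m).
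  \]
  For each $u$ in the support of $\nu$ with $g(u)=m$, take the point mass at $u$
  with weight $\nu(u)$. For all $u,w$ in the support with $g(u)<m<g(w)$, take the
  distribution $\mu$ on $\{u,w\}$ with $\mu(g)=m$, and give it weight
  $\nu(u)\nu(w)(g(w)-g(u))/D$. It contributes $\nu(u)\nu(w)(g(w)-m)/D$ to $u$,
  and these terms sum to $\nu(u)$ over~$w$. The computation for $w$ is symmetric.
  So the mixture is~$\nu$.

  Let $H$ be the game where each $v\in V_\Box$ leads, instead of to its old
  successors, to new stochastic vertices $(v,\mu)$ of reward zero, one for each
  $\mu$ in the mixture. The vertex $(v,\mu)$ moves according to~$\mu$. Extend $g$
  by $g(v,\mu)=\mu(g)$. Then $g$ is a prefixed point of~$H$. Conversely, the
  value function of $H$, restricted to $V$, is a prefixed point of $G^\sigma$,
  because a supremum is at least an average. So $g$ is the value function of $H$,
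  and $H$ is conserving.

  Take the strategy $\tau$ given by Lemma~\ref{lem-conserving} for $H$, and put
  $\sigma'(v)=\mu$ if $\tau$ selects $(v,\mu)$. The function $g^{\sigma'}$,
  extended to the new vertices in the same way, is a prefixed point of $H^\tau$.
  Hence $g^{\sigma'}\geq g$. \qed
\end{proof}

If $U$ is finite, we can apply~(a) after discounting the moves from $U$ and
freezing~$U$. This gives the following lemma, proved in
Appendix~\ref{app-finite}.

\begin{lemma}\label{lem-finite}
  Theorem~\ref{thm-upper}~(b) holds for games where $U$ is finite.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm-upper}~(b)]
  Let $C\subsetneq V$ be closed under successors. Then some $v\notin C$ can reach
  only finitely many vertices of $U\setminus C$. Otherwise, every path ending
  outside $C$ could be extended to a new vertex of $U\setminus C$, and we would
  obtain a run with infinitely many distinct vertices of~$U$. Adding to $C$ all
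  vertices reachable from $v$ gives a larger closed set. By transfinite
  recursion, $V$ is thus partitioned into countably many blocks $B_\alpha$, each
  with finitely many vertices of $U$, such that all the sets
  $C_\alpha=\bigcup_{\beta<\alpha}B_\beta$ are closed under successors.

  Choose $\eps_\alpha>0$ with $\sum_\alpha\eps_\alpha\leq\eps$, and put
  $e_\alpha=\sum_{\beta<\alpha}\eps_\beta$. Restrict $G$ to $C_{\alpha+1}$ and
  freeze $C_\alpha$ at $g^\sigma$. By Lemma~\ref{lem-freeze}~(ii), the guarantee
  of $\sigma$ in this game is still $g^\sigma$. By Lemma~\ref{lem-finite}, some MR
  strategy $\sigma_\alpha$ of width at most two guarantees $g^\sigma-\eps_\alpha$
  there. Let $\sigma'$ agree with $\sigma_\alpha$ on $B_\alpha$, for
  all~$\alpha$.

  We show by induction that $g^\sigma\leq g^{\sigma'}+e_\alpha$ on $C_\alpha$.
  This is immediate for $\alpha=0$ and at limit ordinals. If it holds for
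  $\alpha$, then Lemma~\ref{lem-freeze}~(i), applied to $G^{\sigma'}$ restricted
  to $C_{\alpha+1}$, gives $g^\sigma-\eps_\alpha\leq g^{\sigma'}+e_\alpha$ on
  $C_{\alpha+1}$. This is the statement for $\alpha+1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-upper}~(c)]
  Let $Z$ be the set of vertices where $g^\sigma$ is zero, and let $W$ be the set
  of non-target vertices in $V_\Box\setminus Z$. For $v\in W$, let $\beta_v$ be
  the infimum, over all $\pi$, of the probability that the play from $v$ under
  $(\sigma,\pi)$ visits a target before it returns to~$v$. Then $\beta_v>0$.
  Otherwise, for any $\eta>0$, Player~$\Diamond$ could hold this probability below
  $\eta2^{-i}$ after the $i$-th visit to $v$, which would give $g^\sigma(v)=0$.

  Fix $\pi$ and an initial vertex $v_0$, and stop the play at the first target.
  The events ``a target is reached after exactly $i$ visits to $v$'', for
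  $i\geq1$, are disjoint. Under $(\sigma,\pi)$, the $i$-th of them has at least
  $\beta_v$ times the probability that $v$ is visited at least $i$ times. So the
  expected number of visits to $v$ is at most $1/\beta_v$.

  Choose $\eps_v>0$ with $\sum_{v\in W}\eps_v\leq\eps$. For $v\in W$, choose a
  finite set of successors to which $\sigma(v)$ gives a positive probability of
  at least $1-\eps_v\beta_v$, and let $\sigma'(v)$ be $\sigma(v)$ conditioned on
  this set. Call the other transitions from $v$ \emph{dropped}. Outside $W$, let
  $\sigma'$ be deterministic. These choices do not depend on $\pi$ or~$v_0$.

  Under $(\sigma,\pi)$, a target is reached without visiting $Z$ with probability
  at least $g^\sigma(v_0)$, because on entering $Z$ Player~$\Diamond$ could switch
  to a strategy that makes success arbitrarily unlikely. A dropped transition is
  taken with probability at most $\sum_v\eps_v\leq\eps$. Every path to a first
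  target that avoids $Z$ and the dropped transitions is at least as likely under
  $(\sigma',\pi)$ as under $(\sigma,\pi)$. Hence
  $\Exp_{v_0}^{\sigma',\pi}[\Reach]\geq g^\sigma(v_0)-\eps$. \qed
\end{proof}

\section{Conclusions}
\label{sec-concl}

The HR and HD values of a game coincide, but having an MD-value is strictly
stronger than having an MR-value, already for reachability. The difference is due
to Player~$\Box$ alone. To approximate what a memoryless strategy guarantees in a
given vertex of a reachability game, he needs one transition per vertex in
$\Diamond$-finitely-branching games (Fact~\ref{fact-md}), two in almost
$\Diamond$-finitely-branching games, and finitely but unboundedly many in
general. We do not know whether Theorem~\ref{thm-upper}~(c) extends from
reachability to total rewards with finite guarantees, or whether $\eps=0$ is
possible in Theorem~\ref{thm-upper}~(b).

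\newpage
\appendix

\begin{center}
{\huge\bfseries Technical Appendix}
\end{center}

\section{Proof of Lemma~\ref{lem-conserving}}
\label{app-conserving}

\begin{reflemma}{lem-conserving}
  In a conserving $\Diamond$-finitely-branching game, Player~$\Box$ has an MD
  strategy that is optimal in all vertices.
\end{reflemma}

Let $H$ be such a game, with value function~$g$. We fix the strategy on finitely
many vertices at a time. The first lemma says when this does not lower any value.

\begin{lemma}\label{lem-fix}
  Let $F\subseteq V_\Box$ be finite. Let $H'$ arise from $H$ by keeping just one
  outgoing transition of each vertex in $F$, and let $g'$ be its value function.
  If $g'>0$ on $F$, then $g'=g$.
\end{lemma}
\begin{proof}
  Clearly $g'\leq g$, and we may assume $F\neq\emptyset$. Let
  $d=\max_{v\in F}(g(v)-g'(v))$. Freezing $F$ at $g$ turns $H$ and $H'$ into the
  same game. So the two parts of Lemma~\ref{lem-freeze} give $g\leq g'+d$.
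  Suppose that $d>0$, and let
  \[
     M=\{v\mid g(v)=g'(v)+d\}.
  \]
  For each $v\in V_\Diamond$, fix a successor $\pi(v)$ that minimizes~$g'$. The
  \emph{relevant} successors of $v$ are $\pi(v)$ if $v\in V_\Diamond$, and all
  successors in $H'$ otherwise.

  Every relevant successor $u$ of a vertex $v\in M$ is in~$M$. If $v$ is
  stochastic, this holds because $g-g'\leq d$ and the average of $g-g'$ over the
  successors is~$d$. Otherwise, we have $g(u)\geq g(v)-r(v)$ and
  $g'(u)\leq g'(v)-r(v)$, so $g(u)-g'(u)\geq d$. For $v\in V_\Box$, the first of
  these inequalities uses that $H$ is conserving.

  The set $F\cap M$ is finite and non-empty, so $c=\min_{v\in F\cap M}g'(v)$ is
  positive. For $z\geq0$, put
  \[
     \psi(z)=z+d\cdot\min\{1,z/c\}.
  \]
  This function is concave and increasing, and $a+\psi(z)\leq\psi(a+z)$ for
  $a\geq0$. Let $f=\psi\circ g'$ on $M$, and $f=g$ elsewhere. Then $f\leq g$. We
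  check that $f$ is a prefixed point of $H$, whose operator we denote by~$L$.

  If $v\in F$ or $v\notin M$, then $f(v)=g(v)=L(g)(v)\geq L(f)(v)$. If
  $v\in M\setminus F$, then $v$ has the same successors in $H$ and $H'$, and the
  relevant ones are in~$M$. Therefore
  \[
     L(f)(v)\ \leq\ r(v)+\psi\bigl(g'(v)-r(v)\bigr)\ \leq\ \psi(g'(v))\ =\ f(v).
  \]
  The first inequality holds by monotonicity of $\psi$ if $v$ belongs to a
  player, and by Jensen's inequality if $v$ is stochastic.

  By Fact~\ref{fact-lfp} we get $f=g$, which means that $g'\geq c$ on~$M$. Let
  $M_0$ be the non-empty set of all $v\in M$ with $g'(v)=c$. For $v\in M_0$, all
  relevant successors have $g'\geq c$. The Bellman equation of $H'$ then forces
  $r(v)=0$, and it forces all relevant successors to lie in~$M_0$. So $\pi$ keeps
  every play of $H'$ that starts in $M_0$ inside $M_0$, where no reward is
  collected. This contradicts $c>0$. \qed
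\end{proof}

\begin{lemma}\label{lem-witness}
  For every vertex $v$ and every $\delta>0$, there are $\tau\in\MD_\Box$ and a
  finite set $F\subseteq V_\Box$ such that every $\tau'\in\MD_\Box$ that agrees
  with $\tau$ on $F$ satisfies $g^{\tau'}(v)>g(v)-\delta$, and $g^{\tau'}>0$
  on~$F$.
\end{lemma}
\begin{proof}
  By Fact~\ref{fact-md}, there is $\tau\in\MD_\Box$ with
  $g^\tau(v)>g(v)-\delta$. For $F\subseteq V_\Box$, let $z^F$ be the value
  function of $H^\tau$ after freezing $V_\Box\setminus F$ at zero. Take finite
  sets $F_1\subseteq F_2\subseteq\cdots$ whose union is $V_\Box$. The functions
  $z^{F_n}$ increase to a limit~$z$. In each vertex, $z^{F_n}$ satisfies the
  Bellman equation of $H^\tau$ for all large~$n$. The equation passes to the
  limit, by monotone convergence and because Player~$\Diamond$ has finitely many
  choices. Hence $z\geq g^\tau$, and $z^F(v)>g(v)-\delta$ for some finite~$F$.

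  Remove from $F$ the vertices where $z^F$ is zero. By
  Lemma~\ref{lem-freeze}~(ii), this does not change $z^F$. If $\tau'$ agrees with
  $\tau$ on $F$, then freezing $V_\Box\setminus F$ at zero turns $H^\tau$ and
  $H^{\tau'}$ into the same game. So $z^F\leq g^{\tau'}$ by
  Lemma~\ref{lem-freeze}~(i). \qed
\end{proof}

Let $u_1,u_2,\ldots$ be a sequence in which every vertex occurs infinitely often,
and let $H_0=H$. Given $H_{n-1}$, apply Lemma~\ref{lem-witness} to it with $u_n$
and $\delta=1/n$. Let $H_n$ arise by keeping only the transitions selected by
$\tau$ in the vertices of~$F$. The values of $H_n$ are positive on $F$, so by
Lemma~\ref{lem-fix} its value function is~$g$. In particular, $H_n$ is conserving,
and the construction can continue.

Each vertex of $V_\Box$ either keeps all its transitions forever, or keeps the
same single transition from some stage on. So there is an MD strategy $\tau^*$
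that is available in every~$H_n$. It satisfies $g^{\tau^*}(u_n)>g(u_n)-1/n$ for
all $n$, and is therefore optimal in all vertices. This proves
Lemma~\ref{lem-conserving}.

\section{Proof of Lemma~\ref{lem-finite}}
\label{app-finite}

\begin{reflemma}{lem-finite}
  Theorem~\ref{thm-upper}~(b) holds for games where $U$ is finite.
\end{reflemma}

By Theorem~\ref{thm-upper}~(a), we may assume $U\neq\emptyset$. Let
$g=g^\sigma$. For $\lambda\in(0,1)$, let $G_\lambda$ arise from $G$ by inserting
into each transition $u\to w$ with $u\in U$ a stochastic vertex of reward zero.
This vertex moves to $w$ with probability $\lambda$, and to a sink of reward zero
otherwise. Let $g_\lambda$ be the guarantee of $\sigma$ in $G_\lambda$,
restricted to~$V$. Then $g_\lambda$ is non-decreasing in $\lambda$, it is at most
$g$, and
\begin{equation}\label{eq-disc}
   g_\lambda(u)=r(u)+\lambda\inf_{u\to w}g_\lambda(w)\qquad\text{for }u\in U.
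\end{equation}
After freezing $U$ at a given function, the games $G$ and $G_\lambda$ coincide
on~$V$.

We first show that $g_\lambda\to g$ uniformly as $\lambda\to1$. Put
$g_*=\sup_\lambda g_\lambda\leq g$ and
$\delta_\lambda=\max_{u\in U}(g_*(u)-g_\lambda(u))$. Since $U$ is a finite set and
$g$ takes finite values, $\delta_\lambda\to0$. For any $\kappa\in(0,1)$,
Lemma~\ref{lem-freeze}~(ii) shows that $g_\kappa$ is the value function of
$G^\sigma$ with $U$ frozen at $g_\kappa$. Lemma~\ref{lem-freeze}~(i), applied to
$G_\lambda^\sigma$, now gives $g_\kappa\leq g_\lambda+\delta_\lambda$. Hence
$g_*\leq g_\lambda+\delta_\lambda$ on all of~$V$. If $L$ is the operator of
$G^\sigma$, then $L(g_\lambda)=g_\lambda$ outside $U$, and
$L(g_\lambda)\leq g_\lambda/\lambda$ on $U$ by~\eqref{eq-disc}. So
\[
   L(g_*)\ \leq\ L(g_\lambda)+\delta_\lambda\ \leq\ g_*/\lambda+\delta_\lambda .
\]
Letting $\lambda\to1$ shows that $g_*$ is a prefixed point of $G^\sigma$. Thus
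$g_*=g$, and we can fix $\lambda$ with $g_\lambda\geq g-\eps$.

Freeze $U$ at $g_\lambda$ in~$G$. The resulting game is
$\Diamond$-finitely-branching, and the guarantee of $\sigma$ in it is
$g_\lambda$. By Theorem~\ref{thm-upper}~(a), some MR strategy $\sigma'$ of width
at most two guarantees at least $g_\lambda$ there. Let $g'$ be the guarantee of
$\sigma'$ in $G$, and let $d\geq0$ be the least number such that
$g_\lambda\leq g'+d$ on~$U$. This number is finite. Lemma~\ref{lem-freeze}~(i),
applied to $G^{\sigma'}$, gives $g_\lambda\leq g'+d$ on all of~$V$.
By~\eqref{eq-disc}, every $u\in U$ satisfies
\[
   g_\lambda(u)\ \leq\ r(u)+\lambda\inf_{u\to w}\bigl(g'(w)+d\bigr)
   \ \leq\ g'(u)+\lambda d .
\]
So $d\leq\lambda d$, that is, $d=0$. Hence $g'\geq g_\lambda\geq g-\eps$, which
proves Lemma~\ref{lem-finite}.

\end{document}
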